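\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Lim}{\mathcal L}
\newcommand{\m}{\mathsf m}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{On when tightness implies stability in stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Tight stochastic approximation iterates are known to converge almost surely when the limiting o.d.e.\ has a suitable radially unbounded Liapunov function. We ask whether tightness implies almost sure boundedness for a general Lipschitz o.d.e. It does so for all schemes with vanishing relative bias if and only if no unbounded chain class contains the support of an invariant probability measure. For unbiased schemes the answer depends on the dimension. In dimension one the implication always holds. In dimension two it holds for a generic $C^2$ field, given regular step sizes and nondegenerate noise with four moments. It does not hold for every planar field: for an explicit rational field, the scheme with steps $1/(n+1)$ and Gaussian noise converges in probability and is almost surely unbounded. In every dimension $d\ge3$, that scheme is tight and almost surely unbounded for a nonempty Whitney-open set of fields.

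\vspace{.2in}

\noindent\textbf{Key words:} stochastic approximation, tightness, stability, chain recurrence, escape of mass, generic vector fields

\section{Introduction}

The o.d.e.\ approach to the Robbins--Monro scheme \cite{rm} describes the long run behavior of the iterates on the event that they are bounded; see \cite{benaim,borkar}. Almost sure boundedness, or `stability', needs its own proof. The usual proofs impose conditions on the o.d.e.\ at infinity, as in \cite{bm,vid}.

Kamal \cite{kamal} observed that stability can be replaced by tightness, which involves only the law of each single iterate. His theorem assumes a radially unbounded Liapunov function that decreases strictly off its zero set, so that the o.d.e.\ has a global attractor. Karmakar and Bhatnagar \cite{kb} extended it to Markov noise and to iterates that are asymptotically tight in the domain of a local attractor. In both works tightness brings the iterates into the domain of an attractor, and a lock-in estimate keeps them there. This leaves open whether tightness suffices when no such domain is known to be visited. The present paper contains three results on that question.

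The first is an exact criterion for schemes that may have a vanishing bias. Tightness implies stability for all such schemes if and only if no unbounded chain class of the o.d.e.\ contains the support of an invariant probability measure (Theorem~\ref{criterion}).

The second shows that unbiased noise can make the implication true where this criterion fails. In dimension one it always does (Theorem~\ref{line}). In higher dimensions we assume nondegenerate noise with four moments and regular step sizes $a(n)$. The iterates then leave a saddle in o.d.e.\ time of order at most $\log(1/a(n))$. They need at least a time of the same order to separate from an orbit of the o.d.e. Hence, if they can return to the saddle only with the help of noise acting far away, the time spent far away is at least a fixed multiple of the time spent at the saddle (Theorem~\ref{escape}). Tightness makes both negligible. With this argument we prove that tightness implies almost sure convergence to a stable equilibrium or cycle for a generic planar $C^2$ field (Theorem~\ref{plane}). We also obtain a version of Kamal's theorem in any dimension, in which linearly unstable sets are allowed and the Liapunov function satisfies no growth condition (Theorem~\ref{liap}).

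The third shows that the planar result holds neither for every field nor generically in higher dimensions. Take steps $1/(n+1)$ and independent Gaussian noise. For an explicit planar field the iterates converge in probability and are almost surely unbounded (Theorem~\ref{example2}). For each $d\ge3$ they are tight and almost surely unbounded for a Whitney-open set of fields (Theorem~\ref{example3}). For unbiased schemes we thus decide, in each dimension, whether the implication is universal and whether it is generic. We do not claim a necessary and sufficient condition on the field for that class.

Several of our tools have known counterparts for bounded iterates. The link between limit sets and chain recurrence is due to Bena\"im \cite{benaim}, and the invariance of limiting occupation measures to Bena\"im and Schreiber \cite{bs}. Planar and Morse--Smale dynamics are treated by Bena\"im and Hirsch \cite{bh1,bh2}. Nonconvergence to unstable sets goes back to Pemantle \cite{pem}; see also \cite{benaim,rt}. Nonconvergence alone does not prevent the iterates from spending nearly all their time at a saddle, so we need a bound on exit times, of the kind Kifer \cite{kifer} proved for diffusions.

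Section 2 fixes the assumptions. Section 3 studies limit sets without assuming stability, and section 4 proves the criterion. Section 5 bounds the time spent near unstable sets. Section 6 contains the counterexamples, and section 7 the application to Liapunov functions.

\section{Preliminaries}

We study the $\R^d$-valued recursion
\begin{equation}\label{SA}
x_{n+1}=x_n+a(n)\,[h(x_n)+M_{n+1}+\beta_n],
\end{equation}
where $x_n$, $M_n$ and $\beta_n$ are adapted to a filtration $(\F_n)$. Write $\br x=1+\|x\|$. The following assumptions are always in force.
\begin{itemize}
\item[\textbf{(A1)}] $h$ is Lipschitz, with constant $L>0$.
\item[\textbf{(A2)}] The $a(n)>0$ are deterministic, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
\item[\textbf{(A3)}] $\E[M_{n+1}|\F_n]=0$, $\E[\|M_{n+1}\|^2|\F_n]\le c\br{x_n}^2$, and $\beta_n/\br{x_n}\to0$ a.s.
\end{itemize}
The scheme is \emph{unbiased} if $\beta_n\equiv0$. It is \emph{tight} if $\sup_n\Prob[\|x_n\|>R]\to0$ as $R\to\infty$, and \emph{stable} if $\sup_n\|x_n\|<\infty$ a.s. A stable scheme is tight.

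Put $t(n)=\sum_{i<n}a(i)$. We call the scheme \emph{regular} if it is unbiased and satisfies two more assumptions.
\begin{itemize}
\item[\textbf{(A4)}] $a(n)$ is nonincreasing, and $a(m)\le c\,a(n)$ whenever $m\le n$ and $t(n)\le t(m)+1$.
\item[\textbf{(A5)}] $\E[\|M_{n+1}\|^4|\F_n]\le c\br{x_n}^4$, and $\E[M_{n+1}M_{n+1}^\top|\F_n]\succeq v(x_n)I$ for a positive continuous function $v$.
\end{itemize}
Assumption (A4) is a form of the step size assumption in section 5.1 of \cite{kamal}. It holds for every positive multiple of $(n+1)^{-\alpha}$ with $1/2<\alpha\le1$.

Let $\Phi$ be the flow of $\dot x=h(x)$. By (A1), $\Phi_s$ has Lipschitz constant $e^{L|s|}$, and
\begin{equation}\label{growth}
e^{-c|s|}\br x\le\br{\Phi_sx}\le e^{c|s|}\br x .
\end{equation}
For $t(n)\le t<t(n+1)$ set $\bar x(t)=x_n$ and $\bar a(t)=a(n)$. Let $\Lim\subset\R^d$ be the set of limit points of $(x_n)$. It may be empty or unbounded. We write $B_R$ for the closed ball of radius $R$ about $0$, and $S^r$ for the open $r$-neighborhood of a set $S$.

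An \emph{$\epsilon$-chain} is a path $y:[0,T]\to\R^d$ with times $0=s_0<\dots<s_k=T$, where $k\ge1$ and $s_{j+1}-s_j\ge1$, that solves the o.d.e.\ on each $[s_j,s_{j+1})$ and satisfies
\[
\|y(s_j)-y(s_j-)\|\le\epsilon\br{y(s_j-)},\qquad 1\le j\le k .
\]
Its \emph{nodes} are the points $y(s_j)$. This is Conley's notion \cite{conley}, with jumps measured on the scale of (A3). Write $x\sim z$ if for every $\epsilon>0$ there are $\epsilon$-chains from $x$ to $z$ and from $z$ to $x$. This is an equivalence relation on $\{x:x\sim x\}$, and its classes are the \emph{chain classes}.

A \emph{trapping region} is an open set $A$, possibly unbounded, with compact boundary and with $\Phi_s(\bar A)\subset A$ for all $s$ beyond some $\tau>0$.

The Lipschitz $C^2$ fields are given the Whitney $C^2$ topology. A basic neighborhood of $h$ consists of the fields whose difference from $h$, with its first two derivatives, is smaller than a given positive continuous function. This is a Baire space, and `generic' means belonging to a residual set.

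The letters $c$ and $C$ stand for positive constants whose values may change from line to line.

\section{Limit sets without stability}

\begin{lemma}\label{track}
There are a constant $L_1>0$ and, almost surely, a function $e(t)\to0$ such that for all large $t$ and all $s\ge0$,
\[
\|\bar x(t+s)-\Phi_s\bar x(t)\|\le e(t)\,e^{L_1s}\br{\bar x(t)} .
\]
For a regular scheme one may take $e(t)=C\bar a(t)^{1/4}$.
\end{lemma}

\begin{proof}
We rescale on blocks of unit time, as in \cite{bm}. Let $n_k=\min\{n:t(n)\ge k\}$, $r_k=\br{x_{n_k}}$ and $b_k=\sum_{n_k\le j<n_{k+1}}a(j)^2$. For a constant $K$, let $\tau_k$ be the first $n\ge n_k$ with $\br{x_n}>Kr_k$, and put
\[
\xi_k=\frac1{r_k}\max_{n_k\le n\le n_{k+1}}\Big\|\sum_{n_k\le j<n\wedge\tau_k}a(j)M_{j+1}\Big\| .
\]
Doob's inequality gives $\E\xi_k^2\le Cb_k$, so $\xi_k\to0$ a.s. Hence
\[
\rho_k:=\xi_k+\max_{n_k\le j<n_{k+1}}\big(a(j)+\|\beta_j\|/\br{x_j}\big)\to0\quad\text{a.s.}
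\]
When $\rho_k\le1$, the discrete Gronwall inequality gives $\br{x_n}\le K_0r_k$ for $n_k\le n\le n_{k+1}\wedge\tau_k$, where $K_0$ depends only on $h$. We take $K>K_0$, so that $\tau_k>n_{k+1}$ for large $k$. A second use of Gronwall's inequality gives
\[
\|\bar x(t)-\Phi_{t-t(n_k)}x_{n_k}\|\le C\rho_kr_k,\qquad t(n_k)\le t\le t(n_{k+1}).
\]
By (\ref{growth}), $\br{\bar x(t)}$ is comparable to $r_k$ on this block, and $r_{k+j}\le K^jr_k$. Let $t$ lie in block $k$. We add the errors of the at most $s+4$ blocks that meet $[t,t+s]$, each magnified by at most $Ce^{Ls}$. This proves the claim with $e(t)=C\sup_{j\ge k}\rho_j$.

For a regular scheme, Burkholder's inequality gives $\E\xi_k^4\le Cb_k^2$. Thus $\Prob[\xi_k>b_k^{1/4}]\le Cb_k$, which is summable. Since $b_k\le Ca(n_k)$, the last assertion follows from the Borel--Cantelli lemma and (A4).
\end{proof}

In particular, $\|x_{n+1}-x_n\|=o(\br{x_n})$ a.s.

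\begin{lemma}\label{limit}
Almost surely all of the following hold.
\begin{itemize}
\item[(i)] $\Lim$ is closed and forward invariant. If it is nonempty, it lies in one chain class. If it is nonempty and bounded, the iterates are bounded.
\item[(ii)] If $A$ is a trapping region, then $\Lim\cap\partial A=\emptyset$. If the iterates visit $A$ infinitely often, they eventually stay in $A$.
\item[(iii)] Let $S$ be a compact invariant set that is asymptotically stable for the flow or for its time reversal. If $\Lim$ meets $S$, then $x_n\to S$.
\item[(iv)] If the scheme is unbiased, then $W(x_n)$ converges for every $C^2$ function $W$ with $\nabla W$ compactly supported and $\nabla W\cdot h\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Forward invariance follows from Lemma~\ref{track}. Given $x,z\in\Lim$, take a late stretch of $\bar x$ that starts near $x$ and ends near $z$. Cut it into pieces of duration between $1$ and $2$ and replace each by an orbit. After moving the two end nodes to $x$ and $z$, we have an $\epsilon$-chain with $\epsilon$ as small as we wish. If $\Lim\ne\emptyset$ and the iterates are unbounded, they cross every large sphere outwards infinitely often, by steps that tend to zero. Then $\Lim$ is unbounded.

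(ii) The set $\bigcup_{\tau\le s\le2\tau}\Phi_s(\bar A)$ is closed and lies in $A$. As $\partial A$ is compact, its points $z$ satisfy $\dist(z,\partial A)\ge\eta\br z$ for some $\eta>0$. Suppose $\bar x(t)\in A$ with $t$ large. By Lemma~\ref{track} and (\ref{growth}), $\bar x(t+s)$ lies in $A$, at distance at least $\eta/2$ from $\partial A$, for $\tau\le s\le2\tau$. By induction this holds for all $s\ge\tau$. A point $z\in\Lim\cap\partial A$ would give $\Phi_\tau z\in\Lim\cap A$, hence arbitrarily late visits to $A$, and so a contradiction.

(iii) Let $N=S^r$ with $r$ small. In the first case $N$ is a trapping region, and in the second case $\R^d\setminus\bar N$ is one. In both cases (ii) shows that the iterates eventually stay in $\bar N$.

(iv) Let $\nabla W$ be supported in $B_R$. For large $n$, the increment $W(x_{n+1})-W(x_n)$ vanishes unless $x_n\in B_{2R+1}$. In that case it equals
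\[
a(n)\nabla W(x_n)\cdot M_{n+1}+O\big(a(n)^2(1+\|M_{n+1}\|^2)\big).
\]
The first terms are the increments of an $L^2$-bounded martingale. The second terms, restricted to $x_n\in B_{2R+1}$, are summable in $L^1$. So $W(x_n)$ converges a.s. These functions $W$ form a separable set in the uniform norm, so one null set serves for all of them.
\end{proof}

We next measure where the iterates spend their time. Let $\ell\ge1$ be a deterministic nondecreasing function such that $\sigma(t):=\int_0^tds/\ell(s)\to\infty$. We take $\ell\equiv1$ in section 4 and make another choice in section 5. Define
\[
\mu_T=\frac1{\sigma(T)}\int_0^T\delta_{\bar x(t)}\,d\sigma(t),
\]
and, for compact $S$,
\[
\m(S)=\lim_{r\downarrow0}\limsup_{T\to\infty}\E\mu_T(S^r),\qquad
\m(\infty)=\lim_{R\uparrow\infty}\limsup_{T\to\infty}\E\mu_T(B_R^c).
\]
Tightness implies $\m(\infty)=0$, whatever the choice of $\ell$.

\begin{lemma}\label{measure}
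Let the scheme be tight. Let $(S_i)$ be a locally finite, possibly empty, family of compact invariant sets with $\m(S_i)=0$ for all $i$. Then almost surely $\Lim$ contains the support of an invariant probability measure that gives no mass to $\bigcup S_i$.
\end{lemma}

\begin{proof}
Let $g$ be continuous with compact support, and let $s>0$. By Lemma~\ref{track}, $g(\Phi_s\bar x(t))-g(\bar x(t+s))\to0$. Since $1/\ell$ is bounded and monotone,
\[
\int_0^T\big[g(\bar x(t+s))-g(\bar x(t))\big]\,d\sigma(t)=O(1).
\]
So every vague limit point of $\mu_T$ is a finite invariant measure. It is clearly supported in $\Lim$.

Given $\epsilon>0$, take a large ball and remove small open neighborhoods of the finitely many $S_i$ that meet it. This leaves a compact set $K$, disjoint from all $S_i$, with $\limsup_T\E\mu_T(K^c)<\epsilon$. By Fatou's lemma, $\limsup_T\mu_T(K)>0$ with probability at least $1-\epsilon$. On this event some vague limit point charges $K$. Restrict it to the complement of $\bigcup S_i$ and normalize. Finally let $\epsilon\to0$.
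\end{proof}

\section{An exact condition for stability of tight iterates}

\begin{theorem}\label{criterion}
Fix $h$ and $(a(n))$ satisfying (A1) and (A2). The following are equivalent.
\begin{itemize}
\item[(a)] Every tight scheme (\ref{SA}) satisfying (A3), biased or not, is stable.
\item[(b)] No unbounded chain class contains the support of an invariant probability measure of the o.d.e.
\end{itemize}
If (b) fails, there is a tight and almost surely unbounded scheme whose noise is i.i.d.\ with any prescribed centered law of finite variance.
\end{theorem}

\begin{proof}
Assume (b) and tightness. By Lemma~\ref{measure}, $\Lim$ almost surely contains the support of an invariant probability measure. The chain class containing $\Lim$ is therefore bounded, and Lemma~\ref{limit}(i) gives stability.

Now let an unbounded class contain the support $K$ of an invariant probability measure $\mu$. By ergodic decomposition we may take $\mu$ ergodic. We first construct a random locally Lipschitz curve $y$ that is almost surely unbounded, has tight marginals, and satisfies
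\begin{equation}\label{pseudo}
\|\dot y(t)-h(y(t))\|=o(\br{y(t)}).
\end{equation}
If $K$ is unbounded, let $y(t)=\Phi_tY$, where $Y$ has law $\mu$. This curve is stationary, and it is unbounded by the ergodic theorem.

If $K$ is compact, pick a recurrent point $p\in K$. For each large $k$ there are two $(1/k)$-chains from $p$ to $p$. The `short' one is a single orbit segment in $K$. The `long' one has a node of norm greater than $k$; call its duration $T_k$. Spread each jump linearly over the unit of time before it. This gives closed curves with $\|\dot y-h(y)\|\le C\br y/k$.

Stage $k$ of the curve $y$ consists of $N_k\ge k(T_k+1)$ short loops and one long loop. The long loop is inserted after a number of short loops that is uniform on $\{1,\dots,N_k\}$. The duration of the stage is deterministic, and each short loop lasts at least one unit of time. So at any fixed time in stage $k$, the curve is on the long loop with probability at most $(T_k+1)/N_k\le1/k$. Running the stages in succession gives the required $y$.

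Take the noise independent of $y$, and set $\eta_0=0$ and $\eta_{n+1}=(1-a(n))\eta_n+a(n)M_{n+1}$. This linear Robbins--Monro scheme tends to $0$ a.s. The sequence $x_n=y(t(n))+\eta_n$ satisfies (\ref{SA}) with
\[
\beta_n=\frac1{a(n)}\int_{t(n)}^{t(n+1)}\big[\dot y(t)-h(x_n)\big]\,dt-\eta_n .
\]
By (\ref{pseudo}) and (A1), $\beta_n=o(\br{x_n})$. With $y$ included in $\F_0$, this is a tight and almost surely unbounded scheme.
\end{proof}

In the setting of \cite{kamal}, all invariant measures lie in the compact zero set of the Liapunov function, and $\epsilon$-chains starting there stay near it. So (b) holds in that setting.

For $h\equiv0$ condition (b) fails. On the line, however, a bias is necessary for a counterexample.

\begin{theorem}\label{line}
If $d=1$, every tight unbiased scheme is stable.
\end{theorem}

\begin{proof}
By Lemma~\ref{measure}, $\Lim\ne\emptyset$ a.s. If the iterates are unbounded, $\Lim$ therefore contains a half-line. A point where $h\ne0$ is the boundary of a trapping half-line, so $h=0$ on $\Lim$ by Lemma~\ref{limit}(ii). A smooth bump function supported in $\Lim$ now contradicts Lemma~\ref{limit}(iv).
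\end{proof}

\section{Escape of mass from unstable sets}

In this section the scheme is regular.

Call a compact invariant set $S$ \emph{linearly unstable} if, on a neighborhood of $S$, there is a $C^2$ function $Q\ge0$ that vanishes on $S$, has nonzero Hessian at every point of $S$, and satisfies
\begin{equation}\label{chetaev}
\lambda Q\le\nabla Q\cdot h\le\lambda'Q
\end{equation}
for some $0<\lambda\le\lambda'$.

\begin{remark}\label{unstable}\upshape
Let $h$ be $C^2$. An equilibrium with an eigenvalue of positive real part is linearly unstable, and so is a hyperbolic periodic orbit that is not attracting. To see this, let $\mathcal W$ be the local center-stable, respectively stable, manifold. It is $C^2$, locally invariant, and of positive codimension. There are $c,\lambda>0$ such that for each $T>0$,
\[
\dist(\Phi_Tx,\mathcal W)\ge ce^{\lambda T}\dist(x,\mathcal W)
\]
when $x$ is close enough to $S$. Patching squares of local defining functions gives a $C^2$ function $Q_0$ comparable to $\dist(\cdot,\mathcal W)^2$. Put $Q=\int_0^Te^{-\lambda s}Q_0\circ\Phi_s\,ds$. Near $S$ it is comparable to $Q_0$, and
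\[
\nabla Q\cdot h=\lambda Q+e^{-\lambda T}Q_0\circ\Phi_T-Q_0 .
\]
This gives (\ref{chetaev}) when $T$ is large.
\end{remark}

\subsection{A logarithmic clock}

From now on we take
\[
\ell(t)=1+\log\big(a(0)/\bar a(t)\big).
\]
This function increases to infinity, and (A4) gives
\begin{equation}\label{ell}
\ell(t+s)\le\ell(t)+C(1+s).
\end{equation}
In particular $\sigma(t)\to\infty$. The measure $d\sigma$ of a set of times will be called its \emph{$\sigma$-length}. Put $\kappa=1/(16L_1)$. By Lemma~\ref{track}, almost surely for all large $t$,
\begin{equation}\label{window}
\|\bar x(t+s)-\Phi_s\bar x(t)\|\le e^{-\ell(t)/8}\br{\bar x(t)},\qquad0\le s\le\kappa\ell(t).
\end{equation}

\subsection{Bound for the exit time}

\begin{lemma}\label{exit}
Let $S$ be linearly unstable and $U$ a sufficiently small neighborhood of $S$. There is $C_0$ such that for every $m$, the index $\tau=\inf\{n\ge m:x_n\notin U\}$ satisfies
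\[
\E\big[\sigma(t(\tau))-\sigma(t(m))\,\big|\,\F_m\big]\le C_0 .
\]
The same holds when $m$ is a stopping time. In particular $\Prob[x_n\to S]=0$.
\end{lemma}

\begin{proof}
It is enough to treat large deterministic $m$ and $x_m\in U$. All expectations are conditional on $\F_m$, and we write $a=a(m)$.

Using a cutoff, extend $Q$ to a nonnegative compactly supported $C^2$ function. Its Hessian is bounded, so $\|\nabla Q\|^2\le CQ$. For $m\le n<\tau$, Taylor's formula gives
\[
Q(x_{n+1})=(1+a(n)\lambda_n)Q(x_n)+a(n)\nabla Q(x_n)\cdot M_{n+1}+a(n)^2R_{n+1},
\]
where $\lambda_n\in[\lambda,\lambda']$ is $\F_n$-measurable and $|R_{n+1}|\le C(1+\|M_{n+1}\|^2)$. On $S$ the Hessian is positive semidefinite, with trace bounded away from zero. It is also uniformly continuous. The two bounds in (A5) therefore give $\E[R_{n+1}|\F_n]\ge c>0$ when $U$ is small and $m$ is large.

For $m\le n\le\tau$ let $\Pi_n=\prod_{m\le j<n}(1+a(j)\lambda_j)$, so that
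\[
e^{\lambda(t(n)-t(m))/2}\le\Pi_n\le e^{\lambda'(t(n)-t(m))}.
\]
Put $Z_n=Q(x_{n\wedge\tau})/\Pi_{n\wedge\tau}$ and $w_n=a(n)^2e^{-\lambda(t(n)-t(m))/2}$. Then $\sum_{n\ge m}w_n\le Ca$, and
\[
0\le\E[Z_{n+1}-Z_n|\F_n]\le Cw_n,\qquad
\E[(Z_{n+1}-Z_n)^2|\F_n]\le Cw_n(Z_n+w_n).
\]
Summing gives first $\E Z_n\le Z_m+Ca$, and then
\begin{equation}\label{second}
\E Z_n^2\le C(Z_m+a)^2 .
\end{equation}

Let $K=1+4/\lambda$, and let $N$ be the first index with $t(N)\ge t(m)+K\ell(t(m))$. Suppose $\Prob[\tau\le N]\le1/2$. By (A4), the squares of the steps in the first unit of time sum to at least $ca$. The lower bound on $\E[R_{n+1}|\F_n]$ then gives $\E Z_N\ge Z_m+c_1a$ for a constant $c_1>0$. By (\ref{second}) and the Paley--Zygmund inequality,
\[
\Prob[Z_N\ge c_1a/2]\ge c_2>0 .
\]
On $\{\tau>N\}$ we have $Z_N\le Ce^{-2\ell(t(m))}\le Ca^2<c_1a/2$. Thus in all cases $\Prob[\tau\le N]\ge\min(c_2,1/2)$.

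The interval $[t(m),t(N)]$ has $\sigma$-length at most $K+1$. Repeating the argument from $N$ shows that the number of such intervals before the exit has a geometric tail.
\end{proof}

\subsection{Bound for $\m(S)$}

Fix $S$ and a bounded open $U$ as in Lemma~\ref{exit}. For small $r$ we define the successive \emph{visits} $[s_j,u_j)$. Set $u_0=0$. Let $s_j$ be the first time from $u_{j-1}$ on at which $\bar x\in S^r$, and let $u_j$ be the first later time at which $\bar x\notin U$. Let $\sigma_j$ be the $\sigma$-length of the $j$th visit. Since $S$ is invariant, Lemma~\ref{track} gives a deterministic $\theta(r)$, tending to infinity as $r\to0$, such that
\begin{equation}\label{long}
u_j-s_j\ge\theta(r)\quad\text{for all but finitely many visits.}
\end{equation}

\begin{lemma}\label{transport}
Let $G$ be a Borel set, and let $c_*>0$ and $r>0$ be deterministic. Suppose that almost surely, for all but finitely many $j$ with $s_{j+1}<\infty$, the set $\{t\in[u_j,s_{j+1}]:\bar x(t)\in G\}$ has $\sigma$-length at least $c_*\min(\sigma_j,1)$. Then
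\[
\m(S)\le\frac C{c_*}\limsup_{T\to\infty}\E\mu_T(G),
\]
where $C$ does not depend on $G$ or $r$.
\end{lemma}

\begin{proof}
Let $N_T=\sum_{s_j\le T}\min(\sigma_j,1)$. If a visit is still in progress at the first iterate at which its $\sigma$-length has reached $1$, apply Lemma~\ref{exit} at that iterate. This gives
\[
\sigma(T)\,\E\mu_T(S^r)\le\E\sum_{s_j\le T}\sigma_j\le(1+a(0)+C_0)\,\E N_T .
\]
By hypothesis, $N_T\le K+\sigma(T)\mu_T(G)/c_*$ for an almost surely finite $K$ that does not depend on $T$. Also $N_T\le\sigma(T)+1$. So the positive part of $N_T/\sigma(T)-\mu_T(G)/c_*$ tends to zero boundedly, and we may take expectations.
\end{proof}

Call $S$ \emph{acyclic} if for every neighborhood $U'$ of $S$ and every $R$ there is an $\epsilon>0$ with the following property: every $\epsilon$-chain that starts and ends in $S^\epsilon$, and has all its nodes in $B_R$, stays in $U'$. The radius is fixed before $\epsilon$. Chains that need jumps farther and farther away are thus disregarded, and an acyclic set can lie in an unbounded chain class. Section 7 gives an example.

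\begin{theorem}\label{escape}
For a regular scheme, every acyclic linearly unstable set $S$ satisfies
\[
\m(S)\le C\,\m(\infty)
\]
with a finite constant $C$. Suppose further that $(S_i)$ is a locally finite family of such sets, and that every invariant probability measure supported in an unbounded chain class charges $\bigcup S_i$. Then every tight regular scheme is stable.
\end{theorem}

\begin{proof}
Fix a neighborhood $U'$ of $S$ with closure in $U$, and a ball $B_R\supset U$. Take $\epsilon$ from the definition of acyclicity, and take $r\le\epsilon$ with $\theta(r)\ge1$. We claim that for large $j$ with $s_{j+1}<\infty$, the interval $[s_j,s_{j+1}]$ contains an interval $[t,t+\kappa\ell(t)/4]$ on which $\bar x\notin B_R$.

Suppose not. Let $t_0=s_j$, and let $t_{i+1}$ be the first time from $t_i+1$ on at which $\bar x\in B_R$. Stop at the first of these times that exceeds $s_{j+1}-1$, and replace it by $s_{j+1}$. For large $j$, (\ref{ell}) gives
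\[
1\le t_{i+1}-t_i\le2+\kappa\ell(t_i+1)/4\le\kappa\ell(t_i).
\]
By (\ref{window}), the orbits started at the points $\bar x(t_i)\in B_R$ form an $\epsilon$-chain, and it stays within $(1+R)e^{-\ell(s_j)/8}$ of $\bar x$. This chain starts and ends in $S^r$. It leaves $U'$ because $\bar x(u_j)\notin U$. This contradicts acyclicity and proves the claim.

The interval in the claim lies in $[u_j,s_{j+1}]$. By (\ref{ell}), its $\sigma$-length is at least a constant $c_*>0$ \emph{that does not depend on $R$}. Apply Lemma~\ref{transport} with $G=B_R^c$ and let $R\to\infty$.

For a tight scheme we get $\m(S_i)=0$ for all $i$. By Lemma~\ref{measure} and the hypothesis, $\Lim$ is almost surely nonempty and contained in a bounded class. Lemma~\ref{limit}(i) gives stability.
\end{proof}

\subsection{The planar case}

In the plane we can also allow a saddle to lie on a loop through infinity that nearby orbits follow. For saddles $p$ and $q$, write $p\to q$ if an unstable separatrix of $p$ converges to $q$.

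We use the construction from the proof of the Poincar\'e--Bendixson theorem. Suppose an orbit meets a transversal segment at two distinct consecutive points. The arc of the orbit between these points and the part of the segment between them form a Jordan curve. The flow crosses the segment into one component $A$ of the complement. This component is forward invariant, and $\Phi_s(\bar A)\subset A$ once $s$ exceeds the duration of the arc. So $A$ is a trapping region. We call it a \emph{Bendixson region}.

\begin{theorem}\label{plane}
Let $d=2$ and let $h$ be Lipschitz and $C^2$. Suppose that all equilibria are hyperbolic and that there is no infinite sequence of saddles $p_1\to p_2\to\cdots$, repetitions allowed. Then every tight regular scheme is stable.

If all periodic orbits are also hyperbolic, every tight regular scheme converges almost surely to a stable equilibrium or to a stable periodic orbit. A generic planar field satisfies all these hypotheses.
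\end{theorem}

\begin{proof}
\emph{Step 1: separatrices.} The equilibria form a closed discrete set. Let $p$ be a saddle. Call an unstable separatrix of $p$ \emph{free} if it tends to infinity or to a saddle. By hypothesis, that saddle is not $p$.

A separatrix that is not free enters a trapping region whose closure does not contain $p$. To see this, suppose first that all its $\omega$-limit points are equilibria. Its limit set in the sphere $\R^2\cup\{\infty\}$ is then connected and countable, hence a single point, which must be a sink. Otherwise the separatrix crosses some transversal twice and enters a Bendixson region $A$. The curve $\partial A$ contains no equilibrium. Also $p\notin A$, because the whole separatrix would then lie in $A$, whereas it meets $\partial A$.

\emph{Step 2: the mass of a saddle.} We show that
\begin{equation}\label{flow}
\m(\{p\})\le C_p\Big(\m(\infty)+\sum_{q:\,p\to q}\m(\{q\})\Big).
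\end{equation}
There are a ball $U_1$ about $p$, a compact arc $\mathcal W$ of its unstable manifold, and $\lambda_0>0$, such that an orbit that stays in $U_1$ for time $\theta$ ends within $Ce^{-\lambda_0\theta}$ of $\mathcal W$. Define the visits to $S=\{p\}$ using a smaller concentric ball $U$. By (\ref{ell}), we can fix $0<\kappa_1\le\kappa/2$ so that for large $t$, $\ell$ lies between $\ell(t)/2$ and $2\ell(t)$ on $[t-\kappa_1\ell(t),t+\kappa_1\ell(t)]$. Put
\[
\theta_j=\min\big(u_j-s_j,\ \kappa_1\ell(u_j)\big).
\]
For large $j$ we have $\theta_j\ge\theta(r)$ by (\ref{long}), and $\theta_j/\ell(u_j)\ge c\min(\sigma_j,1)$.

Apply (\ref{window}) at time $u_j-\theta_j$. The orbit started at $\bar x(u_j-\theta_j)$ stays in $U_1$ for time $\theta_j$. Hence there is $z_j\in\mathcal W$ with $\|\bar x(u_j)-z_j\|\le Ce^{-\lambda_1\theta_j}$, for a constant $\lambda_1>0$. Now apply (\ref{window}) at time $u_j$. For suitable constants $\kappa_2\in(0,1]$ and $\lambda_2>0$ we get
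\begin{equation}\label{follow}
\|\bar x(u_j+s)-\Phi_sz_j\|\le Ce^{-\lambda_2\theta_j},\qquad0\le s\le\kappa_2\theta_j .
\end{equation}
None of these constants depends on $r$. For small $r$ and large $j$, the point $z_j$ lies in one of two fixed compact arcs, one on each unstable separatrix.

Fix $R,\rho>0$, and let $G$ be the union of $B_R^c$ and the open balls of radius $\rho$ about the at most two saddles $q$ with $p\to q$. Take $r$ small, depending on $R$ and $\rho$, so that $\theta(r)$ is large.

If $z_j$ is on a separatrix that is not free, (\ref{follow}) takes the iterates into the trapping region of Step 1. By Lemma~\ref{limit}(ii), this happens for only finitely many $j$. If $z_j$ is on a free separatrix, its forward orbit stays a fixed distance from $p$. After a bounded time it also stays a fixed distance from $G^c$. By (\ref{follow}), the interval
\[
[u_j+\kappa_2\theta_j/2,\ u_j+\kappa_2\theta_j]
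\]
then precedes $s_{j+1}$ and is spent in $G$. Its $\sigma$-length is at least $c_*\min(\sigma_j,1)$, with $c_*$ independent of $R$, $\rho$ and $r$. Apply Lemma~\ref{transport}, then let $R\to\infty$ and $\rho\to0$. This proves (\ref{flow}).

Now let the scheme be tight. By (\ref{flow}), a saddle of positive mass has a successor of positive mass. This would give an infinite sequence of connections. So every saddle has mass zero.

\emph{Step 3: stability.} By Lemma~\ref{measure} and Poincar\'e recurrence, $\Lim$ almost surely contains a recurrent point $z$ that is not a saddle. If $z$ is a sink or a source, the iterates converge to it by Lemma~\ref{limit}(iii). Otherwise the orbit of $z$ returns to a transversal through $z$. It must be a periodic orbit $\Gamma$, since $\Lim$ cannot meet the boundary of a Bendixson region.

Suppose the iterates are unbounded, and consider the return map on a short transversal on the outer side of $\Gamma$. If it moves some point, we get a Bendixson region whose boundary encloses $\Gamma$. The iterates visit both sides of this boundary infinitely often, contrary to Lemma~\ref{limit}(ii). If the return map is the identity, periodic orbits fill an annulus outside $\Gamma$. The position at which they meet the transversal is a $C^2$ first integral on this annulus. Composing it with a smooth step function gives a global $C^2$ first integral that equals $0$ near $\Gamma$ and $1$ near infinity. This contradicts Lemma~\ref{limit}(iv). So the scheme is stable.

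\emph{Step 4: the remaining assertions.} If all periodic orbits are hyperbolic, the orbit of $z$ is attracting or repelling. The iterates converge to it by Lemma~\ref{limit}(iii). There are countably many repelling equilibria and cycles, and each is excluded by Lemma~\ref{exit}.

Finally, by the Kupka--Smale theorem, which holds in the Whitney topology on noncompact manifolds \cite{peixoto}, a generic planar field has only hyperbolic equilibria and periodic orbits, and no saddle connections.
\end{proof}

\section{Tight iterates that are unbounded}

Throughout this section the scheme is
\begin{equation}\label{RM}
x_{n+1}=x_n+\frac1{n+1}\,[h(x_n)+M_{n+1}],\qquad M_n\text{ i.i.d.\ }N(0,I),
\end{equation}
with an arbitrary deterministic $x_0$. It is regular.

\subsection{Reduction to the o.d.e.}

That such a scheme shadows an orbit when the field varies slowly is known for bounded iterates; see section 8 of \cite{benaim}. We also need the initial point of that orbit to have a density.

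\begin{lemma}\label{shadow}
Let $h$ be $C^2$, with $\|Dh\|\le1/10$ and $D^2h$ bounded. There is a random vector $Z$ with a Lebesgue density such that $\|x_n-\Phi_{t(n)}Z\|\to0$ a.s.
\end{lemma}

\begin{proof}
The vector $w_n=\sum_{j\ge n}a(j)M_{j+1}$ is Gaussian with variance $O(1/n)$, so $\|w_n\|=O(n^{-2/5})$ a.s. Condition on $M_2,M_3,\dots$. Then $w_n$ is fixed for $n\ge1$, and $y_1$ has a density, where $y_n=x_n+w_n$. We have
\[
y_{n+1}=y_n+a(n)h(y_n-w_n)=\Phi_{a(n)}y_n+g_n(y_n),
\]
with $\|g_n(y)\|+\|Dg_n(y)\|\le Ca(n)(\|w_n\|+a(n)\br y)$. For $y_1$ in a bounded set, $\br{y_n}\le Cn^{1/10}$, so this bound is $O(n^{-7/5})$ at $y=y_n$. Since $t(n)=\log n+O(1)$, the variational equations give
\[
\|D\Phi_{\pm t(n)}\|\le Cn^{1/10},\qquad\|D^2\Phi_{-t(n)}\|\le Cn^{1/5}.
\]
Regard $z_n=\Phi_{-t(n)}y_n$ as a function of $y_1$. Then $\|z_{n+1}-z_n\|\le Cn^{-13/10}$. Moreover $Dz_{n+1}=J_nDz_n$, where
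\[
J_n=D\Phi_{-t(n+1)}(y_{n+1})\,\big[D\Phi_{a(n)}(y_n)+Dg_n(y_n)\big]\,D\Phi_{t(n)}(z_n).
\]
This matrix is invertible, since its middle factor is $I+a(n)Dh(y_n-w_n)$. It would equal $I$ if $g_n$ were zero, so $\|J_n-I\|\le Cn^{3/10-7/5}$, which is summable.

Hence $z_n$ converges locally in $C^1$ to a map $Z$ with everywhere invertible derivative. Preimages of null sets under such a map are null, so $Z(y_1)$ has a density. Finally,
\[
\|y_n-\Phi_{t(n)}Z\|\le Cn^{1/10}\|z_n-Z\|\le Cn^{-1/5}.\qedhere
\]
\end{proof}

\subsection{An example in the plane}

\begin{theorem}\label{example2}
Identify $\R^2$ with $\mathbb C$, and let
\[
h(z)=\delta\,\frac{|z|^4}{(1+|z|^2)^3}\,(1+z^2)\Big(1-\frac{2i\operatorname{Im}z}{1+|z|^2}\Big)
\]
with $\delta>0$ small. The iterates (\ref{RM}) converge to $0$ in probability, and $\limsup_n|x_n|=\infty$ almost surely.
\end{theorem}

\begin{proof}
The field is a polynomial of degree at most $8$ divided by $(1+|z|^2)^4$. All its derivatives are bounded, and Lemma~\ref{shadow} applies for small $\delta$. It remains to study $\Phi_tZ$ when $Z$ has a density.

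Write $(z-i)/(z+i)=e^{r+i\theta}$. The real axis becomes $r=0$. On it, $z=0$ corresponds to $\theta=\pi$ and $z=\infty$ to $\theta=0$, modulo $2\pi$. We have $\tanh r=-2\operatorname{Im}z/(1+|z|^2)$, and the o.d.e.\ becomes
\[
\dot\theta=2\delta\phi,\qquad\dot r=-2\delta\phi\tanh r,
\]
where
\[
\phi=\frac{|z|^4}{(1+|z|^2)^3}
=\frac18\Big(1+\frac{\cos\theta}{\cosh r}\Big)^2\Big(1-\frac{\cos\theta}{\cosh r}\Big).
\]
Take an initial point that is not real and not $\pm i$, with coordinates $r_0$ and $\theta_0\in[0,2\pi)$. Along its orbit $\theta\to\infty$ and $\sinh r=be^{-\theta}$, where $b=e^{\theta_0}\sinh r_0\ne0$. The points with $\theta=2\pi k$ tend to infinity, so the orbit is unbounded.

Fix a small $\eta>0$. The $k$th \emph{window} is the part of the orbit where $\psi=\theta-(2k+1)\pi$ lies in $[-\eta,\eta]$. There $|z|=O(\eta)$ for large $k$. Put $r_k=|b|e^{-(2k+1)\pi}$. In the window, $\phi$ is comparable to $(\psi^2+r_k^2)^2$, and $\phi\sim(\psi^2+r^2)^2/16$ as $(\psi,r)\to0$. Substitute $\psi=r_ku$ and use dominated convergence. The time spent in the window is
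\[
\int\frac{d\psi}{2\delta\phi}\sim\frac8{\delta r_k^3}\int_\R\frac{du}{(1+u^2)^2}=\frac{4\pi}{\delta r_k^3}.
\]
The rest of the turn takes time $O(1/r_k)$, because the other zero of $\phi$ is a nondegenerate minimum.

Summing over turns, the times between the $k$th window and the next are of the form
\[
t=(c_0+o(1))\,|b|^{-3}e^{6\pi k},
\]
where $c_0>0$ depends only on $\delta$. Hence, for each $\epsilon>0$, the probability that $\Phi_tZ$ is outside all windows is at most
\[
\Prob\big[\dist\big(\log(t/c_0)+3\log|b|,\ 6\pi\mathbb Z\big)<\epsilon\big]+o(1).
\]
The law of $3\log|b|$ modulo $6\pi$ has no atoms. So the first term tends to zero with $\epsilon$, uniformly in $t$. As $\eta$ is arbitrary, $\Phi_tZ\to0$ in probability.
\end{proof}

This field has two hyperbolic sources, one degenerate equilibrium, no periodic orbit, and no cycle of connections in the plane. A single degenerate equilibrium can therefore destroy the conclusion of Theorem~\ref{plane}.

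\subsection{An open set of examples for $d\ge3$}

\begin{theorem}\label{example3}
For every $d\ge3$ there is a nonempty Whitney-open set of Lipschitz $C^2$ fields on $\R^d$ for which the iterates (\ref{RM}) are tight and almost surely unbounded.
\end{theorem}

We shall cut a disc of codimension two out of the sphere, across a chaotic attractor, and send the disc to infinity. The following standard facts will be used; see \cite{br,ps,pugh2}. Let $\Lambda$ be a hyperbolic attractor of a $C^2$ flow $\psi$.
\begin{itemize}
\item[(H1)] $\Lambda$ is the support of an ergodic invariant probability measure $\mu$, the SRB measure. In a small product box, its conditional measures on weak unstable plaques have densities bounded above and below.
\item[(H2)] The strong stable manifolds of the points of $\Lambda$ foliate its basin. They contract exponentially, and the foliation is absolutely continuous.
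\end{itemize}

These facts give a coupling. If a random point $Z'$ in the basin has a density, then there is a random point $Y$ on its strong stable manifold whose law is absolutely continuous with respect to $\mu$. Indeed, take finitely many product boxes whose local stable sets cover a neighborhood of $\Lambda$. Let $k$ be the first nonnegative integer such that $\psi_kZ'$ lies in one of these sets. Choose a plaque of the corresponding box independently, according to the normalized quotient measure of $\mu$. Slide $\psi_kZ'$ to that plaque along its strong stable manifold, and apply $\psi_{-k}$. By (H2), (H1) and invariance, the resulting point has the required law.

\begin{proof}[Proof of Theorem~\ref{example3}]
\emph{Step 1: a flow on the sphere.} Plykin \cite{plykin} constructed a diffeomorphism of a disc into itself whose chain recurrent set consists of a one-dimensional hyperbolic attractor and finitely many repelling periodic points. We may assume that it preserves orientation. Its suspension is a flow entering a solid torus. Fill the complementary solid torus in $\mathbb S^3$ with a flow leaving a hyperbolic repelling periodic orbit. To pass from $\mathbb S^{k-1}$ to $\mathbb S^k$, make the equator exponentially attracting and the poles hyperbolic sources.

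We obtain a smooth field $X_0$ on $\mathbb S^d$. Its chain recurrent set consists of a hyperbolic attractor $\Lambda_0$, with two-dimensional weak unstable leaves, and finitely many nonattracting hyperbolic equilibria and periodic orbits. The basin of $\Lambda_0$ therefore has full volume.

In $\mathbb S^3$ the attractor meets a local strong stable curve in a totally disconnected set. Take a short arc of this curve that meets $\Lambda_0$ and has its ends outside $\Lambda_0$. Thicken it in the directions normal to $\mathbb S^3$ to a smooth closed $(d-2)$-disc $\Delta$. Then $\Delta$ meets $\Lambda_0$, it is transverse to the weak unstable leaves, and its boundary misses $\Lambda_0$.

All these properties persist under $C^1$-small perturbations of $X_0$, by $\Omega$-stability \cite{pugh1} and the continuous dependence of unstable manifolds. After a diffeomorphism of $\mathbb S^d=\R^d\cup\{\infty\}$, we may assume
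\[
\Delta=\{0\}\times\{\|x''\|\le1\}\subset\R^2\times\R^{d-2}.
\]

\emph{Step 2: a field on $\R^d$.} For $x=(x',x'')\ne0$ write $\rho=1/\|x\|$ and $\omega=(\omega',\omega'')=x/\|x\|$. Define
\[
\Theta(x)=\big(\rho\,\omega',\ \sqrt{1+\rho^2}\,\omega''\big),\qquad\Theta(0)=\infty .
\]
This map takes the spheres about $0$ to the confocal ellipsoids that foliate the complement of $\Delta$. Its composition with inversion is
\[
x\mapsto\frac{\big(x',\sqrt{1+\|x\|^2}\,x''\big)}{1+\|x''\|^2},
\]
which is a local diffeomorphism at $0$. So $\Theta:\R^d\to\mathbb S^d\setminus\Delta$ is a diffeomorphism.

Where $\omega'\ne0$, the coordinates $(\rho,\omega)$ are smoothly equivalent, up to and including $\rho=0$, to the cylindrical coordinates about $\Delta$, namely
\[
\big(\rho\|\omega'\|,\ \omega'/\|\omega'\|,\ \sqrt{1+\rho^2}\,\omega''\big).
\]
In cylindrical coordinates, a smooth field multiplied by the radius is smooth and tangent to the locus of radius zero. Hence, on $\{\omega'\ne0\}$,
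\[
\rho\,\Theta^*X_0(x)=\|x\|\,F(\rho,\omega)
\]
with $F$ smooth up to $\rho=0$. Such a field has bounded first and second derivatives on each set $\{\|\omega'\|\ge\eta,\ \|x\|\ge1\}$ with $\eta>0$.

Let $N$ be a compact neighborhood of $\Lambda_0$ that misses $\partial\Delta$. On $\Theta^{-1}(N)$, the quantity $\|\omega'\|$ is bounded below for large $\|x\|$. Choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $\Theta^{-1}(N)$ and, for large $\|x\|$, depends only on $\omega$ and vanishes near $\omega'=0$. Using a partition of unity, choose a smooth $\phi_1>0$ such that $(1-\chi)\phi_1\Theta^*X_0$ has bounded derivatives up to order two. Set
\[
\phi=\delta\Big(\frac\chi{\sqrt{1+\|x\|^2}}+(1-\chi)\phi_1\Big),\qquad h_0=\phi\,\Theta^*X_0 .
\]
Then $\phi>0$ and $D^2h_0$ is bounded. We choose $\delta>0$ so that $\|Dh_0\|\le1/20$.

Let $h$ lie in a small Whitney neighborhood of $h_0$, so that Lemma~\ref{shadow} applies. The neighborhood can be chosen to make $\Theta_*((h-h_0)/\phi)$, with its first two derivatives, at most a small multiple of $\dist(\cdot,\Delta)^3$. This field then extends by zero to a $C^2$-small field on $\mathbb S^d$. Thus $h=\phi\,\Theta^*X$, where $X$ is $C^2$ and has the properties of Step 1. Let $\psi$ be its flow, $\Lambda\subset\operatorname{int}N$ its attractor, and $\mu$ its SRB measure.

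\emph{Step 3: an invariant probability measure for $h$.} Let $\varrho=\dist(\cdot,\Delta)$ on the sphere, and $J=1/(\phi\circ\Theta^{-1})$. Under $\Theta$, the flow $\Phi$ is $\psi$ run with the clock $t=\int_0^sJ\circ\psi_u\,du$. On $N\setminus\Delta$, both $J$ and $\br{\Theta^{-1}(\cdot)}$ are comparable to $1/\varrho$, and $\|\nabla J\|\le C/\varrho^2$.

By transversality and (H1), $\mu(\varrho<\epsilon)\le C\epsilon^2$. So $\int J\,d\mu<\infty$. An orbit that comes within $\epsilon$ of $\Delta$ stays within $2\epsilon$ of it for a time $c\epsilon$. By invariance,
\[
\mu\Big(\min_{0\le s\le1}\varrho\circ\psi_s<\epsilon\Big)\le C\epsilon .
\]
Hence the orbit of $\mu$-almost every $y$ misses $\Delta$. By the Borel--Cantelli lemma it also satisfies
\begin{equation}\label{slow}
\varrho(\psi_sy)\ge s^{-2}\quad\text{for large }s.
\end{equation}
The time-changed flow preserves $J\mu$. Normalizing this measure and pulling it back by $\Theta$ gives a $\Phi$-invariant probability measure $\nu$ on $\R^d$. Almost every forward orbit of $\psi$ is dense in $\Lambda$, which meets $\Delta$. So $\nu$-almost every forward orbit of $\Phi$ is unbounded.

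\emph{Step 4: conclusion.} Take $Z$ from Lemma~\ref{shadow} and put $Z'=\Theta(Z)$. Almost surely $Z'$ lies in the basin of $\Lambda$. Its orbit almost surely misses $\Delta$, since $\Delta$ has codimension two. Couple it with $Y$ as above, and put $\hat Y=\Theta^{-1}(Y)$. The law of $\hat Y$ is absolutely continuous with respect to the invariant measure $\nu$. Therefore $(\Phi_t\hat Y)_{t\ge0}$ is tight and almost surely unbounded.

The distance between $\psi_sZ'$ and $\psi_sY$ is $O(e^{-cs})$. By (\ref{slow}),
\[
\frac{\varrho(\psi_sZ')}{\varrho(\psi_sY)}\to1,\qquad
|J(\psi_sZ')-J(\psi_sY)|=O(s^4e^{-cs}).
\]
The clocks along the two orbits thus differ by an almost surely bounded amount. By (\ref{growth}), the ratio $\br{\Phi_tZ}/\br{\Phi_t\hat Y}$ is almost surely bounded away from $0$ and $\infty$ for $t\ge0$. Hence $(\Phi_tZ)$ is tight and almost surely unbounded. By Lemma~\ref{shadow}, so is $(x_n)$.
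\end{proof}

Since a residual set meets every nonempty open set, Theorems~\ref{line}, \ref{plane}, \ref{example2} and \ref{example3} give the following.

\begin{corollary}
Consider the property of a Lipschitz $C^2$ field on $\R^d$ that all its tight regular schemes are stable. Every field has this property if and only if $d=1$. A generic field has it if and only if $d\le2$.
\end{corollary}

\section{Application: Liapunov functions without growth conditions}

Theorem~\ref{escape} applies in every dimension when the o.d.e.\ has a Liapunov function. The function need not be smooth, radially unbounded, or bounded below.

\begin{theorem}\label{liap}
Let $(S_i)$ be a locally finite family of disjoint compact invariant sets, each asymptotically stable or linearly unstable. Let $V:\R^d\to\R$ be continuous, constant on each $S_i$, and strictly decreasing along every orbit outside $\bigcup S_i$. A regular scheme is then tight if and only if it converges almost surely to one of the asymptotically stable $S_i$.
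\end{theorem}

\begin{proof}
We first show that each $S=S_i$ is acyclic. Otherwise there are a radius $R$ and a small open neighborhood $U'$ of $S$ with the following property. For arbitrarily small $\epsilon$, some $\epsilon$-chain with nodes in $B_R$ starts and ends in $S^\epsilon$ and leaves $U'$. Along a subsequence, the first exit points converge to some $q\in\partial U'$. We may assume that $\partial U'$ meets no $S_j$.

As $S$ is invariant, the exit time is far from both ends of the chain when $\epsilon$ is small. So the chains pass close to $\Phi_{-1}q$ and to $\Phi_1q$. At least one of these two points has a value of $V$ different from $V(S)$. The chains start and end at values tending to $V(S)$. Along each of them, $V$ must therefore cross a fixed open interval upwards.

Inside that interval choose $[v_0-\eta,v_0+\eta]$ avoiding the values of $V$ on the finitely many $S_j$ that meet $B_R$. By compactness, $V-V\circ\Phi_1\ge\eta'>0$ on $B_R\cap\{|V-v_0|\le\eta\}$. For small $\epsilon$, each jump changes $V$ by less than $\min(\eta,\eta')$. Once the chain has $V<v_0-\eta$, its next node has $V\le v_0$. A node with $V\le v_0$ is followed by another such node. So the upward crossing is impossible, and $S$ is acyclic.

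If the scheme is tight, Theorem~\ref{escape} gives $\m(S_i)=0$ for every linearly unstable $S_i$. All recurrent points lie in $\bigcup S_i$. By Lemma~\ref{measure}, $\Lim$ therefore almost surely meets an asymptotically stable $S_i$. Lemma~\ref{limit}(iii) gives convergence to it. The converse is immediate.
\end{proof}

\begin{corollary}
Let $f$ be $C^3$ with Lipschitz gradient. Suppose that its critical points are isolated, and that each is a local minimum or has a negative Hessian eigenvalue. A regular scheme with $h=-\nabla f$ is tight if and only if it converges almost surely to a local minimum of $f$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{liap} with $V=f$, using Remark~\ref{unstable}.
\end{proof}

For noise of bounded variance, a conclusion of this kind can be obtained by combining \cite{bt} with the avoidance theorems \cite{pem,rt}. Here the variance may grow like $\|x\|^2$ even where $f$ is nearly flat.

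Finally, Theorem~\ref{liap} is not a case of Theorem~\ref{criterion}. Take $f(\xi_1,\xi_2)=\sqrt{1+\xi_1^2}-\sqrt{1+\xi_2^2}$. Its gradient is bounded, so $\epsilon$-chains can move freely far from the origin. The chain class of the saddle thus contains both axes, although the saddle is acyclic. By Theorem~\ref{criterion}, this field has a tight unbounded scheme with vanishing relative bias. By Theorem~\ref{liap}, none of its regular schemes is tight.

\end{document}
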